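# Sharp Independence Thresholds for ℓ₀ Sparse Shift Autoencoders on Randomly Paired Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse shift autoencoders (SSAEs) learn steering vectors from differences between pairs of language model embeddings. Joshi et al. (2025) prove that they are identifiable when concept shifts have densities, and suggest that pairs can be drawn at random from a corpus. Their guarantee does not cover discrete concepts. We determine how much independence among discrete concepts is needed to restore it under random pairing. Throughout, we study the population ℓ₀ objective with injective linear mixing.

For balanced binary concepts, **six-wise independence guarantees identification and five-wise independence does not**. For concepts uniform on $\{1,\dots,q\}$, the required order is $(\pi/2+o(1))q^2$ as $q\to\infty$. The upper bound extends to arbitrary finitely supported marginals, through an anti-concentration inequality for bounded independence with an asymptotically sharp constant. Failure can be severe. We construct $n$ nearly balanced, five-wise independent bits for which every optimal SSAE has mean correlation coefficient at least $1-1/n$, yet almost all true steering vectors are almost orthogonal to every learned one.

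## 1. Introduction

Steering a language model requires directions in activation space that each change one concept. Such directions are usually estimated from prompts designed to differ in exactly that concept. Joshi et al. (2025) showed that much weaker supervision can suffice. Their SSAE is an affine autoencoder for differences of embeddings, trained to have sparse codes. They prove that it recovers the concepts up to permutation and scaling, even when several unknown and statistically dependent concepts change at once.

They also suggest that designed pairs are unnecessary, and that any two prompts sampled from a dataset can be paired (see their experimental setup and their appendix on sparse coding). This would make the method fully unsupervised. However, their theorem assumes that the nonzero part of a shift has a density. This fails for discrete concepts such as language or grammatical gender. Shifts of discrete concepts can cancel exactly, so a mixture of concepts may change less often than any of its ingredients.

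We ask how far the guarantee extends in this setting, and answer in terms of the order of independence among the concepts. For the population ℓ₀ objective with injective linear mixing, we:

1. show that the exact order needed for balanced binary concepts is six;
2. prove a guarantee for arbitrary finitely supported marginals, whose constant is asymptotically sharp for integer-valued ones;
3. construct an example in which a standard identifiability score is nearly perfect while almost all steering vectors are wrong.

> **What is k-wise independence?** Concepts are $k$-wise independent if every set of at most $k$ of them is independent. Larger sets may be strongly dependent. Already at $k=2$ all correlations vanish, so the failures below cannot be detected in a correlation matrix.

## 2. Problem formulation

A random prompt has a concept vector $c\in\mathbb R^n$, with $n\ge2$, and an embedding $z\in\mathbb R^d$. We observe embeddings only. For two prompts, write $\delta^c=\tilde c-c$ and $\delta^z=\tilde z-z$.

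**Main goal.** Given the marginal laws of the concepts, we seek the least $k$ such that $k$-wise independence forces an SSAE to identify them, for every $n$.

**Key idea.** For a discrete variable $X$ with independent copy $\tilde X$, define the *collision probability*
$$\kappa(X)=\mathbb P(X=\tilde X)=\sum_x\mathbb P(X=x)^2 .$$
Under random pairing, a latent that reads out $w\cdot\delta^c$ vanishes with probability $\kappa(w\cdot c)$. An SSAE therefore looks for the most concentrated linear combinations of the concepts. Identifiability becomes a question of Littlewood–Offord type: must a combination of several concepts be less concentrated than each of them?

## 3. SSAEs with random pairing

We keep the linearity and injectivity assumptions of Joshi et al. and replace their assumption on shifts.

**Assumption 1 (Injective linear representation).** $z=Ac$, where $A\in\mathbb R^{d\times n}$ is injective. Its columns $a_1,\dots,a_n$ are the true steering vectors.

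**Assumption 2 (Random pairing of discrete concepts).** The vectors $c,\tilde c$ are independent draws from one finitely supported law with positive definite covariance.

Under Assumption 1, finite support is automatic for prompts of bounded length over a finite vocabulary.

Fix any width $K\ge n$. An *optimal SSAE* is a pair of affine maps $\mathrm{enc}:\mathbb R^d\to\mathbb R^K$ and $\mathrm{dec}:\mathbb R^K\to\mathbb R^d$ solving
$$\min\ \mathbb E\|\mathrm{enc}(\delta^z)\|_0\quad\text{subject to}\quad \mathrm{dec}(\mathrm{enc}(\delta^z))=\delta^z\ \text{ a.s.}\tag{1}$$
We always discard latents that vanish almost surely, together with their decoder columns. An SSAE *identifies the concepts* if its code is $PD\delta^c$ for a permutation matrix $P$ and an invertible diagonal matrix $D$. Its decoder is then $AD^{-1}P^\top$.

**Relation to a sparsity budget.** Joshi et al. minimize reconstruction error subject to $\mathbb E\|\mathrm{enc}(\delta^z)\|_0\le\beta$. Let $\beta^*$ be the value of (1). At $\beta=\beta^*$, the two problems have the same solutions. At larger budgets, optimal SSAEs remain solutions. At smaller budgets, exact reconstruction is impossible. Hence our positive results give their conclusion at their budget $\beta=\mathbb E\|\delta^c\|_0$, and no choice of budget repairs our counterexamples.

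**Lemma 1 (Reduction to collisions).** *Under Assumptions 1 and 2, the optimal SSAEs are those with code $W\delta^c$ and decoder $AW^{-1}$, where the rows $w_1,\dots,w_n$ of $W$ form a basis maximizing $\sum_j\kappa(w_j\cdot c)$. Call $w$ mixed if it has at least two nonzero entries.*

*(a) If $\kappa(w\cdot c)<\kappa(c_i)$ for all mixed $w$ and all $i$ with $w_i\ne0$, every optimal SSAE identifies the concepts.*

*(b) If $\kappa(w\cdot c)>\kappa(c_i)$ for some such $w$ and $i$, no optimal SSAE does.*

The proof is in Appendix A.1.

## 4. Identifiability analysis

Assumptions 1 and 2 are in force in all three theorems. A law has *full support* if every combination of concept values has positive probability. In that case every subset of concepts occurs as the set that changes, so the support variability condition of Joshi et al. holds.

**Theorem 2 (Balanced binary concepts).** *Let each $c_i$ be uniform on $\{0,1\}$.*

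*(a) If the concepts are six-wise independent, every optimal SSAE identifies them.*

*(b) For all large $n$, there is a five-wise independent law with full support for which no optimal SSAE identifies them.*

**Proof sketch.** Six-wise independence constrains the first six moments of a standardized readout. These constraints bound its two largest atoms and force $\kappa<1/2$. In contrast, there is a law with five Gaussian moments and $\kappa>0.505$. We approximate it by a sum of exactly five-wise independent bits. Full proofs are in Appendices A.2 and A.5.

We next allow each concept its own marginal. There is no condition on moments, on the spacing of values, or on how rarely a concept changes.

**Theorem 3 (General discrete concepts).** *For every $\varepsilon\in(0,1)$ there is $k_0$ such that the following hold for all $k\ge k_0$.*

*(a) If the concepts are $k$-wise independent and*
$$\min_i\kappa(c_i)\ge(1+\varepsilon)\sqrt{\frac{\pi}{2k}},$$
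*then every optimal SSAE identifies them.*

*(b) Let $\mu$ be any finitely supported law on $\mathbb Z$ with $\kappa(\mu)\le(1-\varepsilon)\sqrt{\pi/(2k)}$. For all large $n$, there is a $k$-wise independent law with full support and all marginals $\mu$ for which no optimal SSAE identifies the concepts.*

For uniform marginals on $\{1,\dots,q\}$ we have $\kappa=1/q$, so the required order is $(\pi/2+o(1))q^2$. Every binary concept has $\kappa\ge1/2$. Hence one absolute order of independence suffices for binary concepts of arbitrary and unequal frequencies.

The main ingredient is the following inequality.

**Proposition 4 (Anti-concentration under bounded independence).** *For every $\varepsilon>0$ there are $C$ and $k_0$ with the following property. Let $k\ge k_0$, and let $X_1,\dots,X_n$ be $k$-wise independent, nonconstant, finitely supported real variables. Let $S$ be their sum, and $S_0$ the sum of independent variables with the same marginals. Then at least one of the following holds:*

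*(i) $\kappa(S)\le(1+\varepsilon)\sqrt{\pi/(2k)}$ and $\max_x\mathbb P(S=x)\le(1+\varepsilon)\sqrt{\pi/k}$;*

*(ii) $|\kappa(S)-\kappa(S_0)|\le Ck^{-4}$.*

*Alternative (i) holds whenever $\sum_i(1-\kappa(X_i))\ge k/2$.*

In particular, take $n\ge k$ uniform signs that are $k$-wise independent, with any nonzero weights. Their weighted sum has no atom larger than $(1+o(1))\sqrt{\pi/k}$. Appendix A.5 shows that both constants in (i) are optimal already for signs.

**Proof sketch.** We approximate a character of $S$ by a sum of functions of $k/2$ variables. This is possible as long as the total variance of the character's factors is at most $(1-\eta)k/2$. The square root of that total variance defines a distance between frequencies. If the resulting ball contains every frequency, we get (ii). Otherwise, a sumset inequality forces the volume of balls to grow at least linearly, which gives (i). Appendix A.3 has the proof, and Appendix A.4 deduces Theorem 3(a).

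## 5. Implications for steering

One might hope that failures below the threshold are mild, or that standard scores reveal them. The mean correlation coefficient (MCC) is the average absolute correlation between latents and concept shifts under the best matching. The next example rules out both hopes.

**Theorem 5 (High MCC with wrong steering vectors).** *For every $\varepsilon\in(0,1)$ there are arbitrarily large $n$ and five-wise independent laws on $\{0,1\}^n$, with full support and $|\mathbb Ec_i-\frac12|\le\varepsilon$, such that the following holds. If $A$ has orthonormal columns, then for every optimal SSAE:*

*(a) $n-1$ latents are exact multiples of distinct concept shifts, so $\mathrm{MCC}\ge1-1/n$;*

*(b) for at least $(1-\varepsilon)n$ concepts $i$, every decoder column has absolute cosine at most $\varepsilon$ with $a_i$.*

In the example, the encoder gives up one concept $j$ in favour of a dense readout. To preserve reconstruction, most decoder columns become $a_i-La_j$ with $L$ large. Steering along them mainly changes concept $j$. The proof is in Appendix A.6.

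**Limitations.** We analyse the population ℓ₀ problem, as does the theorem of Joshi et al. We make no claim about its ℓ₁ relaxation, noise or finite samples. The thresholds are worst-case statements, so a particular law may be identified with less independence. We do not compute $k_0$.

The lower bounds concern this objective, not all estimators. In the binary counterexamples, cumulants up to order four agree with those of independent, nearly balanced bits. Fourth-order independent component analysis (Comon, 1994) therefore still recovers $A$.

## 6. Related work

**Identifiability from sparsity.** The theorem of Joshi et al. (2025) builds on Lachapelle et al. (2023) and Xu et al. (2024). Its proof excludes exact cancellation by assumption, whereas our task is to bound how often cancellation occurs. The matching step in Lemma 1 comes from Lachapelle et al. Recent work on sparse autoencoders studies identifiability (Nelson et al., 2026), the structure of ℓ₁ optima (Dorrell, 2026) and amortized inference (Barin-Pacela et al., 2026). We know of no earlier independence threshold for randomly paired discrete concepts.

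**Discrete source separation.** Lemma 1 identifies (1) with minimizing a sum of quadratic entropies $1-\kappa$. This relates it to minimum-entropy coding (Barlow et al., 1989) and to linear component analysis over finite fields (Painsky et al., 2018).

**Bounded independence.** Benjamini et al. (2012) applied the classical moment problem to $k$-wise independent bits, obtaining atom bounds of order $k^{-1/2}$ for unweighted sums. Our proof of Theorem 2(a) applies this method to two atoms at once. For weighted signs, the order $k^{-1/2}$ follows from Diakonikolas et al. (2010) and Erdős (1945).

Gopalan and Yehudayoff (2014) and Gopalan et al. (2015, Lemma 4.1) show that bounded independence preserves expectations of products with small total variance. The latter allows variance up to an unspecified constant times $k$. Our Lemma 6 follows their approach of expanding around the means, but gives mean-square approximation up to the range that yields the sharp constant. Taking sumsets of Fourier level sets is an idea of Halász (1977). Gaussian quadrature is a standard source of moment-matching examples, as in Diakonikolas et al. (2017).

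## 7. Conclusion

With injective linear mixing, the population ℓ₀ guarantee for SSAEs extends to randomly paired discrete concepts under an order of independence that does not grow with their number. That order is six for balanced bits and asymptotically $\pi q^2/2$ for $q$ equally spaced, equally likely levels. The exact order for arbitrarily biased bits remains open.

## Impact statement

This work is theoretical. Theorem 5 shows that scores computed on encoder outputs cannot by themselves certify steering vectors, which matters when steering is used as a safety measure.

## A. Theory

### A.1 Proof of Lemma 1 (reduction to collisions)

If $X$ has a finitely supported mass function $p$, then
$$\kappa(X)-\mathbb P(\tilde X-X=x)=\tfrac12\sum_y\big(p(y)-p(y+x)\big)^2,\tag{2}$$
which is positive for $x\neq0$.

Write the code as $W\delta^c+b$. The support of $\delta^c$ contains $0$ and spans $\mathbb R^n$. Hence an exact affine decoder exists if and only if $W$ has rank $n$. The objective takes finitely many values, so its minimum is attained.

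By (2), latent $j$ costs at least $1-\kappa(w_j\cdot c)$, with equality only if $b_j=0$. This cost is positive when $w_j\ne0$. An optimum therefore has $b=0$ and exactly $n$ nonzero rows, which proves the first claim.

For (a), a nonzero term of $\det W$ gives a permutation $\tau$ with $W_{j,\tau(j)}\ne0$ for all $j$. Then $\kappa(w_j\cdot c)\le\kappa(c_{\tau(j)})$, strictly if $w_j$ is mixed. So a basis with a mixed row is worse than the coordinate basis.

For (b), replacing $e_i$ by $w$ strictly improves the coordinate basis. ∎

### A.2 Proof of Theorem 2(a) (six-wise independence suffices)

Let $w$ be mixed with $\|w\|_2=1$, and put $S=\sum_iw_i(2c_i-1)$. By Lemma 1, it suffices to show that $\kappa(S)<1/2$.

**Moments.** Let $a=\sum_iw_i^4\in(0,1)$. Then $\sum_iw_i^6\le a^{3/2}\le(a+a^2)/2$. By six-wise independence, the moments of orders $1,3,5$ vanish, $\mathbb ES^2=1$, and
$$\gamma:=\mathbb ES^4=3-2a\in(1,3),\qquad \mathbb ES^6=15-30a+16\sum_iw_i^6\le2\gamma^2-\gamma .$$
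Define
$$v(t)=\Big(1,\ t,\ \frac{t^2-1}{\sqrt2},\ \frac{t^3-\gamma t}{\sqrt{\gamma(\gamma-1)}}\Big).$$
The coordinates of $v(S)$ are orthogonal and have second moments at most one. Thus
$$\mathbb E\,v(S)v(S)^\top\preceq I.\tag{3}$$

**The largest atom.** Suppose $\kappa(S)\ge1/2$. Then the largest atom, located at some $x$, has mass $p\ge1/2$. Put $y=x^2$ and $\psi=(\gamma-y)^2/(\gamma(\gamma-1))$. By (3), $p\|v(x)\|^2\le1$, that is,
$$s^2:=\frac2p-3\ \ge\ y^2+2y\psi .\tag{4}$$
We take $s\in[0,1]$, and note that $y\le1$.

If $s=0$, then $\mathbb P(S=0)=2/3$, and Cauchy–Schwarz gives $1\le\gamma\,\mathbb P(S\ne0)<1$. Hence $s>0$.

Next we show that $y<1/2$. If $y=1$, then $\psi>0$ and (4) gives $s>1$. Suppose $1/2\le y<1$. The identity
$$(\gamma-y)^2-4y(1-y)\gamma(\gamma-1)=\big(\gamma(2y-1)-y\big)^2$$
gives $\psi\ge4y(1-y)$. Therefore
$$s^2\ge y^2(9-8y)=1+(1-y)(8y^2-y-1)>1,$$
again a contradiction.

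Since $y<1/2$, we have $\psi\ge1+\frac{1-2y}{\gamma-1}\ge\frac32-y$. By (4), $s^2\ge y(3-y)$, so
$$x^2\le 2s^2/5.\tag{5}$$

**The second atom.** Let the largest remaining atom have mass $p'$ and location $t$. Let $u$ consist of the first three coordinates of $v$. Then
$$\|u(t)\|^2=\frac{3+t^4}2,\qquad g:=2\langle u(x),u(t)\rangle=3-(x-t)^2+x^2t^2 .$$
By (3), the Gram matrix of $\sqrt p\,u(x)$ and $\sqrt{p'}\,u(t)$ is at most $I$. Hence
$$\Big(\frac1p-\|u(x)\|^2\Big)\Big(\frac1{p'}-\|u(t)\|^2\Big)\ge\frac{g^2}4,$$
with both factors nonnegative. The first factor is at most $s^2/2$, so
$$\frac2{p'}-3\ge t^4+\frac{g^2}{s^2}.\tag{6}$$

Put $\alpha=2s/3$. From $(x-t)^2\le(1+\alpha)t^2+(1+1/\alpha)x^2$ and (5),
$$(1+\alpha)t^2+g\ \ge\ 3-\tfrac25s^2-\tfrac35s\ \ge\ 3-s .$$
Since $(1+\alpha)^2+s^2<(1+s)^2$, Cauchy–Schwarz gives $t^4+g^2/s^2>(3-s)^2/(1+s)^2$. Substituting in (6) yields $p'<p_+$, where
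$$p_\pm:=\frac{(1\pm s)^2}{2(3+s^2)} .$$

**Conclusion.** As $p=2/(3+s^2)$, we have
$$p+p_++p_-=1,\qquad p^2+p_+^2+p_-^2=\tfrac12 .$$
If $p'\ge(1-p)/2$, the squared masses other than $p$ sum to at most $p'^2+(1-p-p')^2<p_+^2+p_-^2$. Otherwise they sum to at most $(1-p)^2/2$, which is also less than $p_+^2+p_-^2$ because $s>0$. Either way $\kappa(S)<1/2$, a contradiction. ∎

### A.3 Proof of Proposition 4 (anti-concentration)

**Lemma 6.** *Fix $\eta\in(0,1)$ and let $m\ge8$. Let $f_1,\dots,f_n$ be $2m$-wise independent complex variables of modulus one. Put $\mu_i=\mathbb Ef_i$ and $Y_i=f_i-\mu_i$, and suppose*
$$V:=\sum_i(1-|\mu_i|^2)\le(1-\eta)m.$$
*Expand $F(\zeta)=\prod_i(\mu_i+\zeta Y_i)=\sum_jF_j\zeta^j$ and set $P=\sum_{j\le m}F_j$. Then*
$$\|P\|_{L^2}\le1,\qquad\Big\|\prod_if_i-P\Big\|_{L^2}\le C_\eta m^{-4}.$$

*Proof.* The products $\prod_{i\in T}Y_i$ with $|T|\le m$ are orthogonal, so
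$$\mathbb E|P|^2=\sum_{|T|\le m}\ \prod_{i\in T}(1-|\mu_i|^2)\prod_{i\notin T}|\mu_i|^2\le1 .$$
Let $\Lambda=\sum_i\bar\mu_iY_i$ and $Q=\sum_i|Y_i|^2$. Applying $x\le e^{x-1}$ to each factor gives, for $|\zeta|=R$,
$$|F(\zeta)|^2\le\exp(-V+2R|\Lambda|+R^2Q).$$
Choose $R>1$ close to $1$, and then $a>0$ small, both depending only on $\eta$, so that
$$(1-\eta)(R^2-1)+(2R+R^2)a\le2\log R-2a .$$
On the event $\mathcal E=\{|\Lambda|\le am,\ |Q-V|\le am\}$, we then have $|F(\zeta)|\le R^me^{-am}$ for $|\zeta|=R$. Cauchy's estimates give $|F_j|\le R^{m-j}e^{-am}$. Hence on $\mathcal E$,
$$|F(1)-P|\le\tau:=e^{-am}/(R-1).$$

Each of $\operatorname{Re}\Lambda$, $\operatorname{Im}\Lambda$ and $Q-V$ is a sum of 16-wise independent centred variables, bounded by $4$, with total variance at most $4m$. In the expansion of its sixteenth moment, only terms in which every index repeats survive. That moment is therefore $O(m^8)$. By Markov's inequality, $\mathbb P(\mathcal E^c)=O_\eta(m^{-8})$.

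On $\mathcal E$ we have $|P|^2\ge2|P|-1\ge1-2\tau$. Together with $\mathbb E|P|^2\le1$, this gives $\mathbb E[|P|^2;\mathcal E^c]\le\mathbb P(\mathcal E^c)+2\tau$. Thus
$$\mathbb E|F(1)-P|^2\le\tau^2+4\,\mathbb P(\mathcal E^c)+4\tau=O_\eta(m^{-8}).\qquad∎$$

**Fourier setup.** The values of the $X_i$ generate a subgroup of $\mathbb R$ isomorphic to some $\mathbb Z^D$. We may therefore regard the $X_i$ as $\mathbb Z^D$-valued. Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^D$, with Haar probability measure $|\cdot|$. Let $\phi,\phi_0,\phi_i$ be the characteristic functions of $S,S_0,X_i$. With $\delta_i=\tilde X_i-X_i$, put
$$V(t)=\sum_i(1-|\phi_i(t)|^2)=\tfrac12\sum_i\mathbb E|1-e^{\mathrm it\cdot\delta_i}|^2 .$$
Then $|\phi_0|^2\le e^{-V}$. The function $\sqrt V$ is continuous, and it is subadditive by Minkowski's inequality. Write $B_\rho=\{\sqrt V\le\rho\}$.

Fix $\eta\in(0,1)$ with $(1-\eta)^{-1/2}<1+\varepsilon$. Put $m=\lfloor k/2\rfloor$ and $r=\sqrt{(1-\eta)m}$. All error terms below depend only on $k$ and $\eta$.

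For $t\in B_r$, let $P_t$ be the approximation to $e^{\mathrm it\cdot S}$ from Lemma 6. The product $P_t\overline{P_u}$ is a sum of functions of at most $2m$ variables, so it has the same mean under the given law and the independent law. Applying Lemma 6 and Cauchy–Schwarz under both laws gives
$$|\phi(t-u)-\phi_0(t-u)|=O(k^{-4})\qquad(t,u\in B_r).\tag{7}$$

**Case 1: $B_r=\mathbb T$.** Take $u=0$ in (7). Parseval's identity $\kappa(S)=\int|\phi|^2$ gives (ii).

**Case 2: $B_r\ne\mathbb T$.** The set $B_r$ is closed and contains a neighbourhood of $0$, so $0<|B_r|<1$. We use Kneser's (1956) inequality: nonempty compact subsets $E,E'$ of a torus satisfy
$$|E+E'|\ge\min(1,|E|+|E'|).$$
For $0<\rho<r$, the $\lfloor r/\rho\rfloor$-fold sum of $B_\rho$ lies in $B_r$. Hence $\lfloor r/\rho\rfloor\,|B_\rho|\le|B_r|$. If $t,u$ are independent and uniform on $B_r$, it follows that
$$\mathbb P(t-u\in B_\rho)\le\frac{|B_\rho|}{|B_r|}\le\frac{\rho}{r-\rho}.$$
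Use this bound for $\rho\le\sqrt r$ and the trivial bound beyond. For $\theta\in\{\frac12,1\}$ we obtain
$$\mathbb Ee^{-\theta V(t-u)}\le\frac1{r-\sqrt r}\int_0^\infty2\theta\rho^2e^{-\theta\rho^2}d\rho+e^{-\theta r}=\frac{1+o(1)}{2r}\sqrt{\frac\pi\theta}.\tag{8}$$

The function $H(x)=|\mathbb E_te^{\mathrm it\cdot x}|^2$ is nonnegative, and $H(0)=1$. Therefore
$$\kappa(S)\le\mathbb EH(S-\tilde S)=\mathbb E|\phi(t-u)|^2,$$
$$\mathbb P(S=x)\le\mathbb EH(S-x)\le\mathbb E|\phi(t-u)|.$$
Combining these with (7), (8) and $|\phi_0|\le e^{-V/2}$ gives (i) for large $k$.

Finally, $\int V=\sum_i(1-\kappa(X_i))$. If this is at least $k/2>r^2$, we are in Case 2. ∎

### A.4 Proof of Theorem 3(a) (general marginals)

Given a mixed $w$, consider the variables $X_i=w_ic_i$ with $w_i\neq0$. Label any one of them $X_1$, and let $S$ be their sum. By Lemma 1, it suffices to prove $\kappa(S)<\kappa_1:=\kappa(X_1)$. Put $g=\kappa_1^3/24\ge k^{-3/2}/24$.

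We first claim that
$$\mathbb P(\delta_1=x)\le\kappa_1-g\qquad(x\ne0).\tag{9}$$
Let the largest atom of $X_1$ have location $y$ and mass $p\ge\kappa_1$. Put $J=\lceil2/p\rceil\le3/p$. One of $y+x,\dots,y+Jx$ has mass at most $p/2$. By telescoping and Cauchy–Schwarz, the sum in (2) is at least $(p/2)^2/J\ge p^3/12$. This proves (9).

Let $\sigma=\sum_{i\ge2}\mathbb P(\delta_i\ne0)>0$.

**Case 1: $\sigma<g$.** Split the event $\sum_i\delta_i=0$ according to whether none, one, or at least two of the $\delta_i$ with $i\ge2$ are nonzero. Three-wise independence, Bonferroni's inequality and (9) give
$$\kappa(S)\le\kappa_1\Big(1-\sigma+\frac{\sigma^2}2\Big)+\sigma(\kappa_1-g)+\frac{\sigma^2}2\le\kappa_1-\sigma(g-\sigma)<\kappa_1 .$$

**Case 2: $\sigma\ge g$.** Apply Proposition 4 with $\varepsilon/2$. Alternative (i) gives $\kappa(S)<\kappa_1$ at once, so assume (ii).

The function $V'=\sum_{i\ge2}(1-|\phi_i|^2)$ takes values in $[0,2\sigma]$ and has mean $\sigma$. Under the independent law $\mathbb P_0$, concavity of $1-e^{-v}$ gives
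$$\mathbb P_0\Big(\sum_{i\ge2}\delta_i\ne0\Big)\ge\int(1-e^{-V'})\ge\frac{1-e^{-2\sigma}}2\ge\frac g2 .$$
Conditioning on this sum and using (9), we get
$$\kappa(S_0)\le\kappa_1-g^2/2\le\kappa_1-k^{-3}/1152.$$
For large $k$ this gap exceeds the error $Ck^{-4}$ in (ii). ∎

### A.5 Proofs of Theorems 2(b) and 3(b) (lower bounds)

We use standard facts about the $M$-node Gauss–Hermite rule (Szegő, 1975). It is a probability law on the zeros of the Hermite polynomial $\mathrm{He}_M$. It has standard Gaussian moments up to order $2M-1$. Its mass at a zero $x$ is $(\sum_{j<M}\mathrm{He}_j(x)^2/j!)^{-1}$.

Call a finitely supported law on $\mathbb R$ a *$k$-rule* if it has standard Gaussian moments up to order $k$ and at least $k+1$ atoms. The last requirement can always be met by mixing in an arbitrarily small multiple of the $(k+1)$-node Gauss–Hermite rule.

We now transfer $k$-rules to exactly $k$-wise independent concepts. Divide the concepts into a fixed number of groups, whose sizes are fixed integer multiples of $N$. Give each group a fixed, nonconstant, finitely supported marginal. Let the *count vector* $h\in\mathbb Z^D$ record, for each group, how often each value but one occurs. Under independence it has mean $N\bar h$ and covariance $N\Sigma$, with $\Sigma$ positive definite.

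**Lemma 7.** *Let $\ell\in\mathbb Z^D$ have greatest common divisor one, and let $\xi=\xi_1\otimes\dots\otimes\xi_D$ be a product of $k$-rules. For all large $N$ there is a $k$-wise independent law with the given marginals, invariant under permutations within groups, such that:*

1. *$h$ takes distinct values $h(x)=N\bar h+O(\sqrt N)$, indexed by the atoms $x$ of $\xi$, with probabilities tending to $\xi(x)$;*
2. *$\ell\cdot h(x)=\ell\cdot h(x')$ if and only if $x_1=x_1'$.*

*In particular, $\kappa(\ell\cdot h)\to\kappa(\xi_1)$.*

*Proof.* Let $\nu=\sqrt{\ell^\top\Sigma\ell}$. Choose $B$ with $B\Sigma B^\top=I$ and first row $\ell^\top/\nu$. Under independence, the moments of $Z=B(h-N\bar h)/\sqrt N$ converge to standard Gaussian moments.

For each atom $x$, choose an integer vector $h(x)=N\bar h+\sqrt NB^{-1}x+O(1)$ with
$$\ell\cdot h(x)=\lfloor N\ell\cdot\bar h+\sqrt N\,\nu x_1\rfloor .$$
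To do so, round and then add a bounded multiple of a fixed integer vector $e$ with $\ell\cdot e=1$. For large $N$ these are distinct, attainable count vectors satisfying property 2. The corresponding values $x^{(N)}$ of $Z$ tend to $x$.

Let $\mathcal M_N$ be the matrix whose rows are the monomials of degree at most $k$, evaluated at the points $x^{(N)}$. Its limit has full row rank, because a nonzero polynomial of degree at most $k$ cannot vanish on a grid with $k+1$ points per side. So the pseudoinverses $\mathcal M_N^+$ are bounded right inverses for large $N$.

Let $m_N$ list the corresponding moments of $Z$ under independence, and set
$$\lambda_N=\xi+\mathcal M_N^+(m_N-\mathcal M_N\xi).$$
Then $\mathcal M_N\lambda_N=m_N$ and $\lambda_N\to\xi$. Hence $\lambda_N$ is a probability vector for large $N$.

Draw $h(x)$ with probability $\lambda_N(x)$, and arrange the values uniformly at random within each group. Given $h$, the probability that at most $k$ specified concepts take specified values is a constant times a product of falling factorials. This is a polynomial of degree at most $k$ in $h$. Its mean is the same as under independence, which proves $k$-wise independence. ∎

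In every application we mix this law with the independent law, giving the latter weight $1/N$. This gives full support, preserves $k$-wise independence and invariance, and changes all probabilities by $o(1)$.

**Proof of Theorem 2(b).** Consider the law with
$$\text{mass }\ \frac2{19}\ \text{ at }\ 2,\qquad\text{masses }\ \frac{17}{38}\pm\frac{11}{19\sqrt7}\ \text{ at }\ \frac{-2\pm\sqrt7}3 .$$
It has mean $0$ and variance $1$. Its atoms are the roots of $3x^3-2x^2-9x+2$, so its next three moments are $0$, $3$ and $4/3$. Its collision probability is
$$\frac{2563}{5054}=0.5071\ldots$$

Add mass $\frac43R^{-5}$ at $-R$. This cancels the fifth moment and changes the moments of orders $0,\dots,4$ by $O(1/R)$.

The map from the three original masses and locations to the moments of orders $0,\dots,5$ has an invertible Jacobian. Indeed, a polynomial of degree at most five with three distinct double zeros vanishes. By the inverse function theorem, an $O(1/R)$ perturbation of these six parameters makes all six moments exactly Gaussian. Taking $R$ large, we obtain a 5-rule $\xi^*$ with
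$$0.505<\kappa(\xi^*)<0.51 .\tag{10}$$
Lemma 7, with one group of balanced bits, now gives $\kappa(\sum_ic_i)>1/2$. Apply Lemma 1(b). ∎

**Proof of Theorem 3(b).** Let $\xi^{(M)}$ be the Gauss–Hermite rule with $M=\lceil(k+1)/2\rceil$ nodes. The function $u=e^{-x^2/4}\mathrm{He}_M$ satisfies
$$u''+\Big(M+\frac12-\frac{x^2}4\Big)u=0.$$
By Sturm comparison, its zeros are at least $\pi/\sqrt{M+1/2}$ apart. An interval $I$ thus contains at most $1+|I|\sqrt{M+1/2}/\pi$ atoms.

By the method of moments, $\xi^{(M)}$ converges weakly to the Gaussian law, whose density we denote by $\varphi$. For any finite family of disjoint bounded intervals, Cauchy–Schwarz gives
$$\liminf_{M\to\infty}\sqrt M\,\kappa(\xi^{(M)})\ge\pi\sum_I\frac{(\int_I\varphi)^2}{|I|}.$$
The supremum of the right side is $\pi\int\varphi^2=\sqrt\pi/2$. Hence, for large $k$, there is a $k$-rule $\xi_1$ with $\kappa(\xi_1)>(1-\varepsilon)\sqrt{\pi/(2k)}$.

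An affine change of values preserves collision probabilities. So we may assume that the support of $\mu$ is $\{0,\ell_1,\dots,\ell_D\}$, with greatest common divisor one. Then $\sum_ic_i=\ell\cdot h$. Lemma 7 gives $\kappa(\sum_ic_i)>\kappa(\mu)$ for all large $n$, and Lemma 1(b) applies. ∎

**Sharpness of Proposition 4.** The same construction with balanced bits shows that the collision constant is optimal. For the atom constant, take the least odd $M\ge(k+1)/2$. The mass of $\xi^{(M)}$ at zero is
$$\Big(\sum_{j\le(M-1)/2}\binom{2j}{j}4^{-j}\Big)^{-1}\sim\sqrt{\frac\pi{2M}}\sim\sqrt{\frac\pi k},$$
and Lemma 7 transfers this atom to a sum of $k$-wise independent bits.

### A.6 Proof of Theorem 5 (steering failure)

Fix an integer $L\ge1/\varepsilon$ and let $b=\min(\varepsilon,0.01)$. Take a group $G_1$ of $N$ bits with mean $1/2$, and a group $G_2$ of $LN$ bits with mean $1/2+b$. Their collision probabilities are $1/2$ and $1/2+2b^2\le0.5002$. Let $h=(h_1,h_2)$ count the ones in each group.

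Apply Lemma 7, followed by the mixing step, with $k=5$, $\ell=(1,L)$ and $\xi_1=\xi^*$. For $\xi_2$, take a Gauss–Hermite rule with at least six nodes and all masses below $1/4$; one exists by weak convergence. Let $w^*$ equal $1$ on $G_1$ and $L$ on $G_2$. By (10), $\kappa(w^*\cdot c)\in(0.505,0.51)$ for large $N$.

**Claim.** *For large $N$, every mixed $v$ that is not a multiple of $w^*$ has $\kappa(v\cdot c)<1/2$.*

Suppose there are counterexamples along a sequence $N\to\infty$. Let $\alpha_g$ be a most frequent entry of $v$ in $G_g$. Let $R$ be the set of coordinates whose entry differs from the $\alpha_g$ of their group. Passing to a subsequence, either $|R|\to\infty$ or $|R|$ is constant.

*Case 1: $|R|\to\infty$.* In each group, take a maximal family of disjoint pairs $\{i,j\}$ with $v_i\ne v_j$. The unmatched entries of a group are all equal, so there are at least $|R|/2$ pairs in total.

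The events $\{c_i\ne c_j\}$ for these pairs are pairwise independent, each with probability at least $0.49$. By Chebyshev's inequality, the number $J$ that occur tends to infinity in probability.

The law of $c$ is invariant under swaps within pairs. Conditionally on its orbit under these swaps, $v\cdot c$ is a constant plus a sum of $J$ independent signs with nonzero weights. By Erdős (1945), such a sum has no atom above $2^{-J}\binom J{\lfloor J/2\rfloor}$. Hence $\kappa(v\cdot c)\to0$.

*Case 2: $|R|$ is constant.* Write $v\cdot c=U+T$, where $U=\alpha\cdot h$ and $T$ is a combination of the bits in $R$ with nonzero weights. Given $h=h(x)$, the law of these bits is within $o(1)$ of their product law in total variation. Up to an $o(1)$ error in $\kappa$, we may thus treat $U$ and these bits as independent.

For independent $X,Y$, we have $\kappa(X+Y)\le\kappa(X)$ by (2). By the symmetry of $\tilde X-X$, we also have
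$$\kappa(X+Y)\le\kappa(X)\kappa(Y)+\tfrac12(1-\kappa(X))(1-\kappa(Y)).\tag{11}$$
The right side is below $0.39$ when both collision probabilities lie in $[0.5,0.51]$. There are three possibilities.

- If $|R|\ge2$, apply (11) to two of the weighted bits.
- If $|R|\le1$ and $\alpha$ is a multiple of $\ell$, our conditions on $v$ force $\alpha\ne0$ and $|R|=1$. Apply (11) to $U$ and $T$.
- If $\alpha$ is not a multiple of $\ell$, then for each fixed $x_1$ the values $\alpha\cdot h(x_1,x_2)$ are distinct. Every atom of $U$ therefore has mass at most $1/4+o(1)$.

In each case $\kappa(v\cdot c)\le0.39+o(1)$, a contradiction. This proves the claim.

**The optimal SSAEs.** Rank the lines of $\mathbb R^n$ by the collision probability of their readouts. By the claim, the line of $w^*$ comes first, then the axes of $G_2$, then the axes of $G_1$, and then all other lines. The inequalities between these four classes are strict.

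Take $w^*$ together with all coordinate vectors except one $e_j$, with $j\in G_1$. These vectors form a basis and attain the $n$ largest values. Hence every optimal basis has this form, up to order and scaling. This proves (a).

Since $w^*_j=1$, the decoder columns are, up to scaling,
$$a_j\qquad\text{and}\qquad a_i-w_i^*a_j\quad(i\ne j).$$
For $i\in G_2$, the only column not orthogonal to $a_i$ is $a_i-La_j$. Its cosine with $a_i$ is $(1+L^2)^{-1/2}\le\varepsilon$. Finally, $|G_2|/n=L/(L+1)\ge1-\varepsilon$, which proves (b). ∎
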